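# Max-Min SINR Coordinated Beamforming With Many Power Constraints—Approximation Without Decoupling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study max-min weighted signal-to-interference-plus-noise ratio (SINR) transmit beamforming with $L$ streams, at most $N$ antennas per transmitter, fixed receivers and $J$ power constraints. Cai, Quek, Tan and Low stated that this problem decouples into $J$ single-constrained subproblems. First, we show that their formula can be wrong by an arbitrarily large factor. Next, we give a deterministic algorithm that solves no such subproblem. It returns feasible beamformers within a factor $1+\epsilon$ of the optimum, together with one relaxed power constraint that certifies this. Each stream makes $O(N\epsilon^{-2}\Lambda^2)$ rank-one updates, where $\Lambda$ is logarithmic in $J$, $L$, $N$, $1/\epsilon$ and the largest interference-to-noise ratio. Within each of logarithmically many phases, the updates may occur in any order. For weighted-sum power constraints and fixed $N$ and $\epsilon$, the number of real arithmetic operations is $O(\Lambda^2)$ times the number of nonzero input entries.**

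***Index Terms*—Approximation algorithms, asynchronous coordination, beamforming, uplink-downlink duality.**

## I. Introduction

In a coordinated multipoint (CoMP) downlink, neighboring base stations choose their beams together in order to control intercell interference [2]. Every base station has its own power budget, and every protected receiver may impose a further limit. The number of power constraints therefore grows with the network. This paper asks how much these constraints add to the cost of maximizing the smallest weighted SINR.

With one power constraint, uplink-downlink duality leads to simple iterative algorithms [3]–[5]. Cai, Quek, Tan and Low [1] treated $J$ weighted-sum constraints. For fixed beamformers, they obtained a closed-form solution and a geometrically convergent iteration. For optimized transmit beamformers, their Theorem 4 states that it suffices to solve $J$ subproblems, each keeping one constraint, and to select the one with the smallest value. They also proposed a subgradient algorithm and listed asynchronous coordination as an open issue.

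Most other methods for the joint problem follow one of two approaches. The first combines bisection with second-order cone programming [4]. Its standard interior-point bound [6] is of order $\sqrt{L+J}$ Newton steps, up to logarithms, and each step couples all the streams. The second merges the constraints with a vector of multipliers and adjusts that vector in an outer loop [7]–[10]. Each outer iteration solves a full single-constrained problem. The method of [11] avoids the outer loop, but relies on an approximate duality that does not ensure downlink feasibility. For the related task of minimizing the largest of $J$ least-squares residuals, the methods of [12]–[14] use about $J^{1/3}$ linear system solves at fixed accuracy, or the cube root of the dimension if that is smaller. To our knowledge, even for fixed $N$ and fixed accuracy, every earlier worst-case bound for the joint problem exceeds the input size by a power of $J$, of $L$, or of a channel-dependent parameter.

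Our first contribution is a two-cell counterexample to [1, Theorem 4]. The power control results of [1] are not affected by it.

Our second and main contribution removes the polynomial factor. We solve the joint problem to accuracy $1+\epsilon$ with $O(N\epsilon^{-2}\Lambda^2)$ updates per stream, where $\Lambda$ is the logarithmic quantity defined in (3). For weighted-sum constraints, the total work is of the same order as computing the $L$ uplink minimum mean-square error (MMSE) beamformers, stream by stream, $O(\epsilon^{-2}\Lambda^2)$ times. Thus, at fixed accuracy, polylogarithmically many single-constraint *iterations* take the place of $J$ single-constrained *problems*. The dependence on $1/\epsilon$ is polynomial, so interior-point bounds remain better at very high accuracy.

Several ingredients come from earlier work. Small multiplicative increments and prices that depend steeply on current loads are used for packing and covering linear programs [15]–[18]. Refreshing those prices lazily is taken from Young [17]. Counting rank-one updates through a determinant is also classical [19]. An SINR constraint, however, is neither a packing nor a covering constraint, since both of its sides are variable. The new step is a homogeneous potential that decreases while all variables increase. It bounds their total growth and thereby the number of updates.

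Section II gives the model and Section III examines single-constrained subproblems. Section IV presents the algorithm and the main theorems, and Section V concludes. All proofs are in the Appendix. We use the following notation.

- Boldface lowercase and uppercase letters are vectors and matrices. Letters such as $\mathbb X$ are tuples of matrices.
- $(\cdot)^\top$ is the transpose and $(\cdot)^\dagger$ is the conjugate transpose.
- $\mathbf A\preceq\mathbf B$ means that $\mathbf B-\mathbf A$ is positive semidefinite.
- $\mathbf A$ is *within* $e^{\pm\eta}$ of $\mathbf B$ if $e^{-\eta}\mathbf B\preceq\mathbf A\preceq e^{\eta}\mathbf B$. The same wording applies to scalars.

## II. System Model

There are $L$ streams. Stream $l$ has priority $\beta_l>0$ and is sent from $N_l\le N$ antennas with beamformer $\mathbf x_l\in\mathbb C^{N_l}$ and power $\|\mathbf x_l\|^2$. Let $\mathbf H_{li}$ be the channel from transmitter $i$ to receiver $l$. Receiver $l$ has a fixed unit beamformer $\mathbf v_l$ and noise power $n_l>0$. We put $\mathbf h_{li}:=\mathbf H_{li}^\dagger\mathbf v_l/\sqrt{n_l}$ and assume $\mathbf h_{ll}\ne\mathbf 0$. Then

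$$\mathsf{SINR}_l(\mathbf x):=\frac{|\mathbf h_{ll}^\dagger\mathbf x_l|^2}{1+\sum_{i\ne l}|\mathbf h_{li}^\dagger\mathbf x_i|^2}.\tag{1}$$

We write $\mathcal S$ both for the following problem and for its optimal value:

$$\mathcal S:=\begin{cases}\max\limits_{\mathbf x}&\min\limits_l\ \mathsf{SINR}_l(\mathbf x)/\beta_l\\ \text{subject to}&\sum_l\mathbf x_l^\dagger\mathbf Q_{jl}\mathbf x_l\le1,\quad j=1,\dots,J.\end{cases}\tag{2}$$

Here $\mathbf Q_{jl}\succeq\mathbf 0$, no constraint is identically zero, and $\mathbf Q_l:=\sum_j\mathbf Q_{jl}$ is positive definite for each $l$. The *weighted-sum* constraints of [1] are the case $\mathbf Q_{jl}=w_{jl}\mathbf I$, where each budget has been absorbed into the weights $w_{jl}\ge0$. The general form also covers per-antenna and interference power constraints.

For an accuracy $\epsilon\in(0,1]$, define

$$\kappa:=\max\Big\{1,\ \max_{l\ne i}\mathbf h_{li}^\dagger\mathbf Q_i^{-1}\mathbf h_{li}\Big\},\qquad R:=\frac{150\,\kappa JLN}{\epsilon},\qquad\Lambda:=\ln R.\tag{3}$$

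If $\kappa>1$, it is at most the largest interference-to-noise ratio that one stream can cause within the power constraints. We make no irreducibility assumption on the interference pattern.

## III. Single-Constrained Subproblems

For a nonzero $\boldsymbol\theta\ge\mathbf 0$, let $g(\boldsymbol\theta)$ be the supremum of the objective in (2) under the single constraint

$$\sum_j\theta_j\sum_l\mathbf x_l^\dagger\mathbf Q_{jl}\mathbf x_l\le\sum_j\theta_j.\tag{4}$$

This is a relaxation, so $\mathcal S\le g(\boldsymbol\theta)$. Let $\mathcal S^j$ be the value of $g$ at the $j$th unit vector.

### A. Failure of Decoupling

Theorem 4 of [1] asserts that $\mathcal S=\min_j\mathcal S^j$ for weighted-sum constraints. This does not hold even up to a constant factor.

**Proposition 1:** For every $\mu\ge1$, there is an instance with $L=J=N=2$ and weighted-sum constraints with strictly positive weights such that $\mathcal S\le2$ and $\mathcal S^1=\mathcal S^2\ge\mu^2/2$.

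*Proof:* See Appendix A. □

The argument in [1, Appendix F] equates the set of achievable objective values with the intersection of the corresponding sets for the subproblems. Only one inclusion is valid, because different subproblems may reach the same value with different beamformers.

### B. Relaxations as Certificates

Allowing all vectors $\boldsymbol\theta$ repairs the formula: $\mathcal S=\inf_{\boldsymbol\theta}g(\boldsymbol\theta)$. Corollary 2 of [1] derives this from Theorem 4, but identities of this kind are also known from Lagrangian duality [7], [9]. The computational task is to find a good $\boldsymbol\theta$ together with beamformers that obey all $J$ constraints. Theorem 1 below does both, and its proof does not use the identity.

## IV. Joint Transmit Beamforming and Power Control

Section IV.A passes from beamformers to covariance matrices. Section IV.B describes the algorithm, and Section IV.C gives its guarantees. Section IV.D treats outdated information.

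### A. Covariance Variables

For a tuple $\mathbb X=(\mathbf X_1,\dots,\mathbf X_L)$ of positive semidefinite matrices, define the signal, the interference and the load by

$$G_l:=\mathbf h_{ll}^\dagger\mathbf X_l\mathbf h_{ll},\qquad I_l:=\sum_{i\ne l}\mathbf h_{li}^\dagger\mathbf X_i\mathbf h_{li},\qquad a_j:=\sum_l\operatorname{tr}(\mathbf Q_{jl}\mathbf X_l).$$

Following [1], we collect the constraints in a norm $\|\mathbb X\|_\xi:=\max_j a_j$. We then set

$$f(\mathbb X):=\min_l\frac{G_l}{\beta_l(I_l+\|\mathbb X\|_\xi)}.\tag{5}$$

The next lemma is the known rank-one extraction for semidefinite relaxations of beamforming problems [20], [21].

**Lemma 1:** If $G_l>0$ for all $l$, the beamformers

$$\mathbf x_l=\mathbf X_l\mathbf h_{ll}\big/\sqrt{G_l\,\|\mathbb X\|_\xi}\tag{6}$$

are feasible for (2) and have objective value at least $f(\mathbb X)$. In particular, $f(\mathbb X)\le\mathcal S$.

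*Proof:* See Appendix B. □

We also use the reference tuple $\mathbb Y$ given by $\mathbf Y_l:=\mathbf Q_l^{-1}/(LN)$.

### B. Algorithm

The algorithm runs in phases. Each phase fixes an SINR target $\tau$, an exponent $m$, a tolerance $\eta$ and a step size $\delta$. Its state consists of a positive definite tuple $\mathbb X$ and a scale $t>0$, and represents the transmit covariances $\mathbf X_l/t$.

We give each of the $L+J$ requirements a *demand* $d_k$ and a *supply* $s_k$:

$$d_l:=t+I_l,\quad s_l:=\frac{G_l}{\tau\beta_l},\qquad d_{L+j}:=a_j,\quad s_{L+j}:=t.\tag{7}$$

All of these are nonnegative linear functions of $(t,\mathbb X)$. Requirement $k$ is met when the ratio $r_k:=d_k/s_k$ is at most one. The ratios determine uplink powers $q_l:=r_l^m$ and constraint multipliers $\theta_j:=r_{L+j}^m$. For each stream $l$, put

$$\mathbf M_l:=\sum_j\theta_j\mathbf Q_{jl}+\sum_{i\ne l}q_i\mathbf h_{il}\mathbf h_{il}^\dagger,\qquad b_l:=\frac{r_l^{m+1}}{\tau\beta_l}.\tag{8}$$

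We call the streams *nodes* $1,\dots,L$. The scale is treated as one more node, numbered $0$, with $N_0:=1$ and

$$\mathbf X_0:=t,\qquad\mathbf h_{00}:=1,\qquad\mathbf M_0:=\sum_{l=1}^Lq_l,\qquad b_0:=\sum_{j=1}^Jr_{L+j}^{m+1}.\tag{9}$$

Sums over $i$ or $l$ exclude node $0$ unless the limits say otherwise.

A node does not need these quantities exactly. It may use any estimates that satisfy, at the current state,

$$\hat{\mathbf M}_l\text{ is within }e^{\pm\eta}\text{ of }\mathbf M_l,\qquad\hat b_l\text{ is within }e^{\pm\eta}\text{ of }b_l.\tag{10}$$

Node $l$ is *eligible* if

$$\hat b_l\,\mathbf h_{ll}^\dagger\hat{\mathbf M}_l^{-1}\mathbf h_{ll}>e^{5\eta}.\tag{11}$$

---

**Algorithm 1: Max-min weighted SINR beamforming by monotone updates**

Initialize $\mathbb X^\circ=\mathbb Y$, $\lambda=f(\mathbb Y)$, $\boldsymbol\theta^\circ=\mathbf 1$ and $\Gamma=\Lambda$. While $\Gamma>\ln(1+\epsilon)$, run the following phase.

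1) Set $\tau=\lambda e^{\Gamma/2}$, $\eta=\Gamma/72$, $m=\Lambda/\eta$ and $\delta=\eta/(2m)$. Start from
$$t=1,\qquad\mathbb X=\mathbb X^\circ/\|\mathbb X^\circ\|_\xi+\mathbb Y/R.$$

2) While some node is eligible, let any nonempty set of eligible nodes simultaneously perform the update
$$\mathbf u_l=\hat{\mathbf M}_l^{-1}\mathbf h_{ll},\qquad\mathbf X_l\leftarrow\mathbf X_l+(e^\delta-1)\frac{\mathbf u_l\mathbf u_l^\dagger}{\mathbf u_l^\dagger\mathbf X_l^{-1}\mathbf u_l}.\tag{12}$$

3) If $f(\mathbb X)\ge\lambda e^{\Gamma/4}$, set $\mathbb X^\circ\leftarrow\mathbb X$ and $\lambda\leftarrow\lambda e^{\Gamma/4}$. Otherwise set $\boldsymbol\theta^\circ\leftarrow\bar{\boldsymbol\theta}$, where
$$\bar{\boldsymbol\theta}:=\boldsymbol\theta+(\eta/J)(\mathbf 1^\top\boldsymbol\theta)\mathbf 1.\tag{13}$$

4) Set $\Gamma\leftarrow3\Gamma/4$.

Output $\boldsymbol\theta^\circ$ and the beamformers (6) of $\mathbb X^\circ$.

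---

Rule (11) has a duality interpretation. The current downlink SINR of stream $l$ is $\tau\beta_l/r_l$. In the dual uplink with powers $\mathbf q$ and noise covariance $\sum_j\theta_j\mathbf Q_{jl}$, its MMSE receiver achieves the SINR $q_l\mathbf h_{ll}^\dagger\mathbf M_l^{-1}\mathbf h_{ll}$. With exact estimates, the left side of (11) is the uplink SINR divided by the downlink SINR. A stream therefore adds power along its MMSE direction whenever its uplink is sufficiently better than its downlink.

For node $0$, the update is $t\leftarrow e^\delta t$. It scales all physical powers down, much like the normalization in [1, Algorithm 1].

### C. Accuracy and Complexity

The next two theorems are our main results.

**Theorem 1:** Consider any instance of (2) and any $\epsilon\in(0,1]$. For all choices of the updating sets and all estimates satisfying (10), Algorithm 1 stops after $O(\log(\Lambda/\epsilon))$ phases. Over all phases, node $l$ makes

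$$O\big(N_l\,\Lambda^2/\epsilon^2\big)$$

updates. The output $\mathbf x$ satisfies all $J$ constraints, and

$$\min_l\frac{\mathsf{SINR}_l(\mathbf x)}{\beta_l}\le\mathcal S\le g(\boldsymbol\theta^\circ)\le(1+\epsilon)\min_l\frac{\mathsf{SINR}_l(\mathbf x)}{\beta_l}.\tag{14}$$

The implied constants are absolute.

*Proof:* See Appendix C. □

To measure the work, we count exact real operations, including comparisons, exponentials and logarithms, at unit cost.

**Theorem 2:** Suppose that the constraints are weighted sums. Let $E$ be the number of nonzero vectors $\mathbf h_{li}$, direct channels included, and let $W$ be the number of nonzero weights $w_{jl}$. Given lists of these data, Algorithm 1 can be implemented deterministically with

$$O\big((N^2E+N^3L+W)\,\Lambda^2/\epsilon^2\big)\tag{15}$$

operations.

*Proof:* See Appendix D. □

The first factor in (15) is the order of the cost of forming and inverting the matrices (8) once by the direct method. For fixed $N$, it is proportional to the input size. This is $O(L^2+JL)$ for a dense network, and $O(L)$ if each stream reaches a bounded number of receivers and enters a bounded number of constraints.

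### D. Outdated Information

Condition (10) also allows nodes to act before recent updates have reached them.

**Corollary 1:** Let $D\ge1$. Suppose that the nodes evaluate (7)–(9) from old values of $\mathbf X_0,\dots,\mathbf X_L$. Assume that each value comes from the current phase and misses at most the last $D$ updates of its node. Different terms may use different old values. If $\delta$ is replaced by $\delta/D$, the conclusions of Theorem 1 hold with the update bound multiplied by $D$.

*Proof:* See Appendix E. □

The nodes must still agree that a phase has ended and then carry out steps 3, 4 and 1 together. This occurs $O(\log(\Lambda/\epsilon))$ times.

## V. Conclusion

With optimized transmit beamformers, the max-min weighted SINR problem does not in general decouple into its $J$ single-constrained subproblems. It can nevertheless be approximated, with a certificate, using a number of updates per stream that depends on the network size and the channel gains only through $\Lambda^2$. For weighted-sum constraints, bounded antenna numbers and fixed accuracy, the total work is linear in the input size up to the same factor.

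These are asymptotic worst-case bounds. Their constants are large, and we make no claim about practical speed. They control work rather than latency, since updates of different streams may have to occur one after another. It remains open whether polylogarithmically many parallel rounds suffice for fixed $N$ and $\epsilon$, and whether the factor $\epsilon^{-2}$ can be reduced.

## Appendix

### A. Proof of Proposition 1

Take $\beta_1=\beta_2=1$ and

$$\mathbf h_{11}=\mathbf h_{22}=(\mu,0)^\top,\qquad\mathbf h_{12}=\mathbf h_{21}=(\mu,1)^\top,$$

$$w_{11}=w_{22}=1,\qquad w_{12}=w_{21}=1/(4\mu^4).$$

If both constraints hold, then $\|\mathbf x_1\|,\|\mathbf x_2\|\le1$. Let $y_l=|\mathbf h_{ll}^\dagger\mathbf x_l|$ and assume by symmetry that $y_1\le y_2$. Put $z=\max\{y_1-1,0\}$. The triangle inequality gives $|\mathbf h_{12}^\dagger\mathbf x_2|\ge\max\{y_2-1,0\}\ge z$. Hence

$$\mathsf{SINR}_1\le\frac{(1+z)^2}{1+z^2}\le2,$$

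and so $\mathcal S\le2$.

Now take $\mathbf x_1=(1/\sqrt2,0)^\top$ and $\mathbf x_2=(\mu,-\mu^2)^\top$. The first constraint holds, because $1/2+(\mu^2+\mu^4)/(4\mu^4)\le1$. Since $\mathbf h_{12}^\dagger\mathbf x_2=0$,

$$\mathsf{SINR}_1=\frac{\mu^2}{2},\qquad\mathsf{SINR}_2=\frac{\mu^4}{1+\mu^2/2}\ge\frac{\mu^2}{2}.$$

Thus $\mathcal S^1\ge\mu^2/2$, and $\mathcal S^2=\mathcal S^1$ by symmetry. □

The exact null is not essential. Slightly shrinking the second entry of $\mathbf x_2$ makes both cross gains positive, keeps the first constraint, and changes the SINRs arbitrarily little.

### B. Proof of Lemma 1

For every vector $\mathbf z$, the Cauchy-Schwarz inequality gives $|\mathbf z^\dagger\mathbf X_l\mathbf h_{ll}|^2\le(\mathbf z^\dagger\mathbf X_l\mathbf z)G_l$. Hence $\mathbf x_l\mathbf x_l^\dagger\preceq\mathbf X_l/\|\mathbb X\|_\xi$. All constraints therefore hold, and the interference at receiver $l$ is at most $I_l/\|\mathbb X\|_\xi$. Its signal power is exactly $G_l/\|\mathbb X\|_\xi$. Substituting in (1) proves the claim. □

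### C. Proof of Theorem 1

We first record two bounds. Let

$$A(\mathbb X):=\sum_ja_j=\sum_l\operatorname{tr}(\mathbf Q_l\mathbf X_l).$$

Then $\|\mathbb X\|_\xi\le A(\mathbb X)\le J\|\mathbb X\|_\xi$ and $A(\mathbb Y)\le1$. The largest eigenvalue of $\mathbf Q_l^{1/2}\mathbf X_l\mathbf Q_l^{1/2}$ is at most its trace, so $\mathbf X_l\preceq\operatorname{tr}(\mathbf Q_l\mathbf X_l)\mathbf Q_l^{-1}$. It follows that

$$\mathbf X_l\preceq LN\,A(\mathbb X)\,\mathbf Y_l,\qquad I_l(\mathbb X)\le\kappa A(\mathbb X).\tag{16}$$

We shall show that the following invariant holds before and after every phase:

$$\lambda\le f(\mathbb X^\circ)\le\mathcal S\le g(\boldsymbol\theta^\circ)\le\lambda e^\Gamma.\tag{17}$$

The two middle inequalities always hold, by Lemma 1 and because $g$ is a relaxation.

Consider the initial values. By (16),

$$\lambda=f(\mathbb Y)\ge\frac1{\kappa+1}\min_l\frac{G_l(\mathbb Y)}{\beta_l}.$$

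Any beamformers feasible for $g(\mathbf 1)$ have total load at most $J$. By (16), their signal powers are at most $JLN\,G_l(\mathbb Y)$. Therefore $g(\mathbf 1)\le JLN(\kappa+1)\lambda\le R\lambda$, which is (17) with $\Gamma=\Lambda$.

Now fix a phase that starts with (17). We have $\epsilon/2\le\ln(1+\epsilon)<\Gamma\le\Lambda$. Hence $m\ge72$, and

$$(m+1)\delta\le\eta,\qquad1+1/m\le e^\eta,\qquad e^{m\Gamma}=R^{72},\qquad1/\eta\le144/\epsilon.\tag{18}$$

The lemmas below use the step size only through (18), so they hold for every $\delta\in(0,\eta/(2m)]$. The state is positive definite at the start of the phase and only increases. Thus all ratios $r_k$ are positive and all matrices $\mathbf M_l$ are positive definite.

Let $\mathbb Z=(\mathbf Z_0,\dots,\mathbf Z_L)$ be any tuple of positive semidefinite matrices, with $\mathbf Z_0$ a scalar. Write $d_k(\mathbb Z)$ and $s_k(\mathbb Z)$ for the linear functions (7) evaluated at $\mathbb Z$. Expanding (8) and (9) gives

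$$\sum_{l=0}^L\operatorname{tr}(\mathbf M_l\mathbf Z_l)=\sum_kr_k^m\,d_k(\mathbb Z),\qquad\sum_{l=0}^Lb_l\,\mathbf h_{ll}^\dagger\mathbf Z_l\mathbf h_{ll}=\sum_kr_k^{m+1}s_k(\mathbb Z),\tag{19}$$

where $r_k$, $\mathbf M_l$ and $b_l$ refer to the current state. Define the potential

$$\Psi:=\sum_{k=1}^{L+J}\frac{d_k^{m+1}}{s_k^m}=\sum_{k=1}^{L+J}d_kr_k^m.\tag{20}$$

**Lemma 2:** The potential $\Psi$ does not increase during step 2.

*Proof:* By (19), the derivative of $\Psi$ in the direction $\mathbb Z$ is

$$\sum_{l=0}^L\Big[(m+1)\operatorname{tr}(\mathbf M_l\mathbf Z_l)-m\,b_l\,\mathbf h_{ll}^\dagger\mathbf Z_l\mathbf h_{ll}\Big].\tag{21}$$

For $\mathbf X\succ\mathbf 0$, we have $\mathbf u\mathbf u^\dagger\preceq(\mathbf u^\dagger\mathbf X^{-1}\mathbf u)\mathbf X$. Together with the matrix determinant lemma, this shows that (12) produces a matrix $\mathbf X_l'$ with

$$\mathbf X_l\preceq\mathbf X_l'\preceq e^\delta\mathbf X_l,\qquad\det\mathbf X_l'=e^\delta\det\mathbf X_l.\tag{22}$$

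Consider the line segment joining the states before and after one simultaneous update. Along it, every $d_k$ and $s_k$ lies between $1$ and $e^\delta$ times its value at the start of the segment. Each $r_k$ is therefore within $e^{\pm\delta}$ of its starting value. By (10) and (18), at every point of the segment,

$$\mathbf M_l\preceq e^{2\eta}\hat{\mathbf M}_l,\qquad b_l\ge e^{-2\eta}\hat b_l,$$

where the estimates are those used for the update.

For an updating node, put $y=\mathbf h_{ll}^\dagger\hat{\mathbf M}_l^{-1}\mathbf h_{ll}$. Then $\mathbf u_l^\dagger\hat{\mathbf M}_l\mathbf u_l=y$ and $|\mathbf h_{ll}^\dagger\mathbf u_l|^2=y^2$. Its term in (21) is a positive multiple of

$$(m+1)\mathbf u_l^\dagger\mathbf M_l\mathbf u_l-m\,b_l\,y^2\le my\big(e^{3\eta}-e^{-2\eta}\hat b_ly\big).$$

The right side is negative by (11). The other nodes contribute zero, so $\Psi$ decreases along the segment. □

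**Lemma 3:** Throughout the phase, $\mathbf X_l\preceq R^{111}\mathbf X_l^{\rm start}$ for $l=0,\dots,L$. Node $l$ makes at most $111N_l\Lambda/\delta$ updates in the phase.

*Proof:* We first bound the starting potential. At the state with $t=1$ and covariances $\mathbb X^\circ/\|\mathbb X^\circ\|_\xi$, (17) gives $r_l\le\tau/\lambda=e^{\Gamma/2}$ for every stream. Also, $r_{L+j}\le1$ for every constraint. Adding $\mathbb Y/R$ lowers no supply. By (16), it raises each demand by at most $\kappa/R\le\Gamma/2$. Since $d_l\ge1$ and $s_{L+j}=1$, all starting ratios are at most $e^\Gamma$.

At the start we also have $\|\mathbb X\|_\xi\le2$, so $\sum_kd_k\le L(1+2\kappa J)+2J\le R$. By (18) and Lemma 2,

$$\Psi\le R^{73}\quad\text{throughout the phase}.\tag{23}$$

Next we bound $\Psi$ from below. If $\|\mathbb X\|_\xi\ge t$, the constraint with the largest load has ratio at least one, and so $\Psi\ge\|\mathbb X\|_\xi$. If $\|\mathbb X\|_\xi<t$, let $l$ attain the minimum in (5). Lemma 1 gives

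$$\frac{\tau}{r_l}=\frac{G_l}{\beta_l(I_l+t)}\le f(\mathbb X)\le\mathcal S.$$

By (17), $r_l\ge\tau/\mathcal S\ge e^{-\Gamma/2}$. Hence $\Psi\ge d_lr_l^m\ge tR^{-36}$. In both cases, (23) yields

$$\max\{t,\|\mathbb X\|_\xi\}\le R^{109}.$$

This proves the first claim for node $0$. For a stream, (16) gives

$$\mathbf X_l\preceq JLN\,R^{109}\,\mathbf Y_l\preceq R^{110}\mathbf Y_l\preceq R^{111}\mathbf X_l^{\rm start}.$$

Consequently, $\ln\det\mathbf X_l$ grows by at most $111N_l\Lambda$. By (22), each update of node $l$ raises it by exactly $\delta$. □

In particular, step 2 terminates.

**Lemma 4:** At the end of step 2, either $g(\bar{\boldsymbol\theta})<\tau$ or $f(\mathbb X)\ge\lambda e^{\Gamma/4}$.

*Proof:* No node is eligible, so (10) gives $b_l\mathbf h_{ll}^\dagger\mathbf M_l^{-1}\mathbf h_{ll}\le e^{7\eta}$. Equivalently, $b_l\mathbf h_{ll}\mathbf h_{ll}^\dagger\preceq e^{7\eta}\mathbf M_l$ for $l=0,\dots,L$. By (19), every positive semidefinite tuple $\mathbb Z$ satisfies

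$$\sum_kr_k^{m+1}s_k(\mathbb Z)\le e^{7\eta}\sum_kr_k^m\,d_k(\mathbb Z).\tag{24}$$

Suppose that $g(\bar{\boldsymbol\theta})\ge\tau$. Since $\bar{\boldsymbol\theta}>\mathbf 0$, the feasible set of this relaxation is compact, and it has a maximizer $\mathbf x^*$. Take $\mathbf Z_0=1$ and $\mathbf Z_l=\mathbf x_l^*\mathbf x_l^{*\dagger}$, and let $a_j^*$ be the loads of $\mathbf x^*$. By (4) and (13),

$$\sum_j\theta_ja_j^*\le(1+\eta)\sum_j\theta_j,\qquad\sum_ja_j^*\le J(1+1/\eta).\tag{25}$$

Put $c_l=d_l(\mathbb Z)$ for the streams and $c_{L+j}=1$ for the constraints. Every $c_k$ is at least one. By (16), (18) and (25),

$$C:=\sum_kc_k\le L+\kappa JL(1+1/\eta)+J\le147\,\kappa JL/\epsilon\le R.$$

We have $s_l(\mathbb Z)\ge c_l$ because $\mathsf{SINR}_l(\mathbf x^*)\ge\tau\beta_l$. We also have $s_{L+j}(\mathbb Z)=c_{L+j}$. On the right side of (24), the constraint terms sum to $\sum_j\theta_ja_j^*$, which by (25) is at most $e^\eta\sum_jc_{L+j}r_{L+j}^m$. Hence, by (24) and Hölder's inequality,

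$$\sum_kc_kr_k^{m+1}\le e^{8\eta}\sum_kc_kr_k^m\le e^{8\eta}\,C^{1/(m+1)}\Big(\sum_kc_kr_k^{m+1}\Big)^{m/(m+1)}.$$

Since $c_k\ge1$ and $C^{1/(m+1)}\le e^{\Lambda/m}=e^\eta$, it follows that

$$\max_kr_k\le\Big(\sum_kc_kr_k^{m+1}\Big)^{1/(m+1)}\le e^{9\eta}.$$

The constraint ratios give $\|\mathbb X\|_\xi\le e^{9\eta}t$. The stream ratios then give

$$f(\mathbb X)\ge e^{-9\eta}\min_l\frac{G_l}{\beta_l(I_l+t)}=e^{-9\eta}\min_l\frac\tau{r_l}\ge\tau e^{-18\eta}=\lambda e^{\Gamma/4}.\qquad\square$$

We can now finish the proof of the theorem. In the first branch of step 3, the new $\lambda$ is at most $f$ of the new $\mathbb X^\circ$, and steps 3 and 4 together leave $\lambda e^\Gamma$ unchanged. In the second branch, Lemma 4 gives $g(\bar{\boldsymbol\theta})<\lambda e^{\Gamma/2}\le\lambda e^{3\Gamma/4}$. So (17) is preserved in both branches. At termination $e^\Gamma\le1+\epsilon$, and Lemma 1 turns (17) into feasibility and (14).

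The values of $\Gamma$ start at $\Lambda$, shrink by the factor $3/4$, and exceed $\epsilon/2$ in every executed phase. There are thus $O(\log(\Lambda/\epsilon))$ phases, and the sum of $\Gamma^{-2}$ over them is at most $10/\epsilon^2$. Since $\Lambda/\delta=2\cdot72^2\Lambda^2/\Gamma^2$,

$$\sum_{\text{phases}}\Lambda/\delta=O(\Lambda^2/\epsilon^2).\tag{26}$$

Lemma 3 now gives the update bound. □

### D. Proof of Theorem 2

Fix a phase, and put $K=\Lambda/\delta\ge1$ and $\sigma=\delta/3$. We update one node at a time and keep the eligible nodes in a linked list. The quantities $t$, $\mathbf X_l$, $\mathbf X_l^{-1}$, $G_l$, $I_l$ and $p_l:=\operatorname{tr}\mathbf X_l$ are maintained exactly.

A *copy with tolerance* $\nu$ of a nondecreasing quantity $z\ge0$ is a number $\tilde z$ that equals $z$ at the start of the phase and is refreshed to $z$ whenever $z>e^\nu\tilde z$. Thus $e^{-\nu}z\le\tilde z\le z$. We keep the following copies and perform all due refreshes after each update:

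- $\tilde G_l$, $\tilde I_l$ and $\tilde p_l$ are copies of $G_l$, $I_l$ and $p_l$ with tolerance $\sigma$.
- $\tilde a_j$ is a copy of $\sum_lw_{jl}\tilde p_l$ with tolerance $\sigma$.
- $\tilde\omega_l$ is a copy of $\sum_jw_{jl}\tilde a_j^m$ with tolerance $m\sigma$.

With $\tilde r_l:=\tau\beta_l(t+\tilde I_l)/\tilde G_l$, the estimates are

$$\hat{\mathbf M}_l=t^{-m}\tilde\omega_l\mathbf I+\sum_{i\ne l}\tilde r_i^m\mathbf h_{il}\mathbf h_{il}^\dagger,\qquad\hat b_l=\frac{\tilde r_l^{m+1}}{\tau\beta_l},$$

$$\hat{\mathbf M}_0=\sum_l\tilde r_l^m,\qquad\hat b_0=t^{-m-1}\sum_j\tilde a_j^{m+1}.$$

All the sums above are stored, as are the inverses $\hat{\mathbf M}_l^{-1}$.

*Accuracy.* The ratio $\tilde r_l$ is within $e^{\pm\sigma}$ of $r_l$, and $\tilde a_j$ is within $e^{\pm2\sigma}$ of $a_j$. Hence $t^{-m}\tilde\omega_l$ is within $e^{\pm3m\sigma}$ of $\sum_j\theta_jw_{jl}$. Every estimate is therefore within $e^{\pm3(m+1)\sigma}$ of its exact value. Since $3(m+1)\sigma\le\eta$, condition (10) holds.

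*Number of refreshes.* By Lemma 3, every nonnegative linear function of the state grows by a factor of at most $R^{111}$ during the phase. In particular, one that starts at zero stays at zero. The sum $\sum_lw_{jl}\tilde p_l$ starts at $a_j$ and never exceeds $a_j$, so it obeys the same bound. Likewise, $\sum_jw_{jl}\tilde a_j^m$ grows by a factor of at most $R^{111m}$. Each copy is thus refreshed at most $111\Lambda/\sigma=333K$ times.

*Work.* A refresh condition is checked in constant time whenever its underlying quantity changes. Eligibility is retested in $O(N^2)$ operations whenever a node's estimates change. There are five kinds of events.

1) *Update of stream $l$.* Computing $\mathbf u_l$ and the new $\mathbf X_l$, $\mathbf X_l^{-1}$, $G_l$ and $p_l$ costs $O(N^2)$, by the Sherman-Morrison formula. Each affected $I_i$ costs $O(N)$. Each stream makes $O(NK)$ updates, so the total is $O(K(N^3L+N^2E))$.

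2) *Refresh of $\tilde G_i$ or $\tilde I_i$.* This changes $\hat b_i$ and one term of $\hat{\mathbf M}_0$. It also makes a rank-one change to each $\hat{\mathbf M}_l$ with $l\ne i$ and $\mathbf h_{il}\ne\mathbf 0$. Both the old and the new matrix are positive definite, so the inverse is updated in $O(N^2)$ operations. The total is $O(KN^2E)$.

3) *Refresh of $\tilde p_l$ or $\tilde a_j$.* This changes one stored sum for each nonzero weight of that stream or constraint. In the second case it also changes one term of $\hat b_0$. The total is $O(KW)$.

4) *Refresh of $\tilde\omega_l$.* We form $\hat{\mathbf M}_l$ from the stored interference sum and invert it again. The total is $O(KN^3L)$.

5) *Update of $t$.* We recompute all estimates and inverses from the existing copies in $O(N^2E+N^3L)$ operations. This happens $O(K)$ times.

Steps 1 and 3 of the algorithm, including the setup of the stored data, cost $O(N^2E+N^3L+W)$ per phase. The same bound covers the initialization, the computation of $\kappa$ and the output. A phase therefore costs $O(K(N^2E+N^3L+W))$, and (26) gives (15). □

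### E. Proof of Corollary 1

Let $\delta=\eta/(2m)$, so that the actual step size is $\delta/D$. By (22), every old value of $\mathbf X_i$ lies between $e^{-\delta}\mathbf X_i$ and $\mathbf X_i$. Every computed demand and supply then lies between $e^{-\delta}$ and $1$ times its current value. Each computed ratio is thus within $e^{\pm\delta}$ of $r_k$, and (10) follows from $(m+1)\delta\le\eta$.

Lemmas 2–4 hold for the step size $\delta/D$. The only change in the proof of Theorem 1 is that the count in Lemma 3 is multiplied by $D$. □
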